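# A Short Analysis of the Rescaled Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunagan and Vempala showed that the perceptron algorithm, combined with a randomized rescaling step, solves linear programs in polynomial time. We give a short proof of their theorem for the unchanged algorithm, with the same running time and failure probability. The rescaling step is handled by one application of the triangle inequality. The same inequality leads to a deterministic rescaled perceptron that also meets their time bound, and whose whole analysis is a three-line invariant and a determinant.

## 1 Introduction

Linear programming reduces to finding a nonzero solution of

$$Ax \ge 0,$$

where $A$ is a real $m\times n$ matrix with nonzero rows and the feasible cone has nonempty interior. We write $\rho_0>0$ for the largest radius of a ball that lies in this cone and is centered at a unit vector. The ellipsoid method [14] and interior point methods [13] solve linear programs in polynomial time. The much older perceptron algorithm [1, 17] just adds violated constraints to a trial solution. It makes at most $1/\rho_0^2$ updates [4, 15], a bound that can be exponential in the input length.

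Dunagan and Vempala [10] made the perceptron polynomial by changing coordinates from time to time. Their main theorem says that, with probability at least $1-\min\{\delta,e^{-n}\}$, their algorithm finds a solution in time

$$O\big(mn^4\log n\log(1/\rho_0)+mn^3\log n\log(1/\delta)\big). \tag{1}$$

Their proof, extended to conic systems in [2], estimates the radius after a rescaling separately in a good case and a bad case. The gain outweighs the loss only narrowly, so it also needs a fairly accurate bound on the measure of a spherical cap.

Simpler proofs have since been obtained by changing the algorithm. Deterministic rescalings are due to Betke [3], Peña and Soheili [16] and Chubanov [8]. The simplest analyses we know are those of Dadush, Végh and Zambelli [9] and of Hoberg and Rothvoss [12]. They extract a short convex combination of rows from a failed first-order phase, build a positive definite matrix from it, and compare volumes in the new metric. With ordinary perceptron steps this takes $O(n^3\log(1/\rho_0))$ updates, and a matrix is inverted or factored in each phase. Recently Ene, Nguyen, Nguyen and Vladu [11] saved a factor of about $n$ in updates with a randomized rank-two rescaling. Their method also covers cones with empty interior.

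The theorem of [10] can be read as a statement about one algorithm, or as the statement that some rescaled perceptron achieves (1). We give a simpler proof under each reading. The two proofs are independent and self-contained.

Theorem 3.5 proves (1) for the algorithm of [10] as it stands. One estimate replaces the two cases, and no cap is measured. Theorem 3.7 shows that a deterministic algorithm stops within $16n^2\log_2(4/\rho_0)$ updates, and so meets (1) with certainty. This second proof is the shorter one. It has no probability, no convex combinations and no separate rescaling phase, and the algorithm never inverts or factors a matrix.

Both proofs come from one observation. For a unit vector $v$ and $\alpha>0$,

$$\|(I+\alpha vv^T)y\|\le \|y\|+\alpha\,|v\cdot y|. \tag{2}$$

If $v\cdot y\ge0$, the added term is *linear* in $y$. A single vector can then record the cost of a stretch for all such $y$ at once. For the algorithm of [10], the vectors $y$ are the constraints and $v$ is nearly feasible. For the deterministic algorithm the roles are exchanged: the vectors $y$ are the feasible points and $v$ is a constraint. The vector that records the cost is then the perceptron's own trial solution.

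## 2 The Algorithms

For $y\ne0$ we write $\bar y=y/\|y\|$. Time means the number of arithmetic operations, comparisons and square roots. Logarithms inside $O(\cdot)$ are taken to be at least 1. When several rows qualify for an update, any of them may be used.

The first algorithm is that of [10]. Its Step 4 comes from Blum, Frieze, Kannan and Vempala [5].

> **Algorithm 1 (Dunagan–Vempala).**
>
> 1. Set $B=I$ and $\sigma=1/(32n)$.
> 2. (Perceptron) Set $x=0$. While some row $a$ has $a\cdot x\le0$, replace $x$ by $x+\bar a$, making at most $1/\sigma^2$ updates.
> 3. If $Ax\ge0$, return $Bx$.
> 4. (Improvement) Draw $x$ uniformly from the unit sphere. While some row $a$ has $\bar a\cdot\bar x<-\sigma$, replace $x$ by $x-(\bar a\cdot x)\bar a$, making at most $(\ln n)/\sigma^2$ updates. Restart Step 4 if $x$ becomes $0$ or if such a row remains.
> 5. If $Ax\ge0$, return $Bx$.
> 6. (Rescaling) Let $T=I+\bar x\bar x^T$. Replace $A$ by $AT$ and $B$ by $BT$, and go to Step 2.

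A *pass* runs from one random draw until the next draw or termination. As in [10], a restart counts as a new pass.

The second algorithm rescales slightly at every update and periodically resets the trial solution.

> **Algorithm 2.**
>
> 1. Set $B=I$.
> 2. (Round) Set $x=0$ and do the following $16n^2$ times.
>
>    (a) If $Ax>0$, return $Bx$. Otherwise choose a row $a$ with $a\cdot x\le0$.
>
>    (b) Let $S=I-\bar a\bar a^T/(8n+1)$. Replace $x$ by $S(x+\bar a)$, $A$ by $AS$, and $B$ by $BS$.
> 3. Go to Step 2.

Dilating space along a violated constraint is Shor's idea [19], and it makes Algorithm 2 a relative of the ellipsoid method. A rank-one matrix update at each mistake also appears in the second-order and higher-order perceptrons [7, 6], whose mistake bounds are of a different, data-dependent kind.

## 3 Analysis

### 3.1 Ideas

Let $A_0$ be the input. In both algorithms $B$ is invertible and $A=A_0B$. Hence a nonzero solution $x$ of the current system gives the nonzero solution $Bx$ of the original one.

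Call $w$ a *witness* for $A$ if

$$a\cdot w\ge\|a\|\qquad\text{for every row }a.$$

Equivalently, the unit ball around $w$ is feasible. Every witness has length at least 1. By the definition of $\rho_0$, the input has a witness $w_0$ of length $1/\rho_0$.

For Algorithm 1 we carry one witness through the run, updating it with (2). A pass changes $n\ln\|w\|$ by at most $\frac38(\frac14-Y)$, where $Y\ge0$ measures how well the random draw is aligned with $w$. The mean of $Y$ is at least $\frac13$. Since $\frac13>\frac14$, the witness tends to shrink, and it cannot shrink below length 1. Up to scaling and a small slack, our updated witness is the test point used in [10]. The savings lie in how it is verified and how the gains are added up.

For Algorithm 2 we follow the feasible points. A round at most doubles the length of each of them, yet it multiplies volumes by at least $4^n$. A cone that contains a ball cannot allow this for long. This final comparison is familiar from the ellipsoid method, and the use of $a\cdot z\ge0$ to bound the stretching of feasible points is in [9, 12, 16]. The ingredient we have not seen elsewhere is the monotone quantity in Lemma 3.6.

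### 3.2 Proofs for Algorithm 1

If $n=1$, the first perceptron update solves the problem, so assume $n\ge2$. The first two lemmas are known, and we include their proofs. In both, $w$ is any witness for the current matrix.

**Lemma 3.1 (Block–Novikoff [4, 15])** *At Step 3 we have $x\neq0$. If the algorithm does not stop there, then $\|w\|\ge1/\sigma$.*

**Proof.** Each update in Step 2 adds at least 1 to $x\cdot w$. It adds at most 1 to $\|x\|^2$, because $\bar a\cdot x\le0$. At least one update is made, so $x\ne0$. If Step 3 fails, all $N=1/\sigma^2$ updates were made, and $N\le x\cdot w\le\sqrt N\,\|w\|$. $\square$

**Lemma 3.2 (BFKV [5])** *Suppose a pass draws a vector $u$ with $s=u\cdot\bar w\ge1/\sqrt n$. Then Step 4 ends without a restart, and its final vector satisfies $\bar x\cdot\bar w\ge s$.*

**Proof.** An update adds a positive multiple of a row to $x$, so $x\cdot\bar w\ge s$ throughout. It multiplies $\|x\|^2$ by $1-(\bar a\cdot\bar x)^2\le e^{-\sigma^2}$. After $k$ updates, therefore, $1/n\le\|x\|^2\le e^{-k\sigma^2}$. Thus $x$ is never zero, and even without its limit the loop would end within $(\ln n)/\sigma^2$ updates. Finally, $\|x\|\le1$ gives $\bar x\cdot\bar w\ge s$. $\square$

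The next lemma is the whole analysis of the rescaling step.

**Lemma 3.3** *Let $w$ be a witness for $A$ on reaching Step 6, and put $v=\bar x$. Then $w'=T^{-1}\big((1+2\sigma)w+v\big)$ is a witness for $AT$, and*

$$\|w'\|\le\|w\|\exp\Big(3\sigma-\tfrac38(v\cdot\bar w)^2\Big).$$

**Proof.** Every row has $a\cdot v\ge-\sigma\|a\|$, so $|a\cdot v|\le a\cdot v+2\sigma\|a\|$. By (2), the new row $Ta$ satisfies

$$\|Ta\|\le(1+2\sigma)\|a\|+a\cdot v\le a\cdot\big((1+2\sigma)w+v\big)=Ta\cdot w'.$$

The map $T^{-1}$ halves the component along $v$ and fixes $v^\perp$. By Lemma 3.1, $\|T^{-1}v\|=\frac12\le\frac\sigma2\|w\|\le\sigma\|T^{-1}w\|$. Hence

$$\|w'\|\le(1+3\sigma)\|T^{-1}w\|=(1+3\sigma)\,\|w\|\sqrt{1-\tfrac34(v\cdot\bar w)^2},$$

and $1+y\le e^y$ gives the claim. $\square$

We now add up the effect of the passes.

**Theorem 3.4** *The probability that Algorithm 1 begins more than $t$ passes is at most*

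$$\exp\left(\frac{64\,n\ln(1/\rho_0)-t}{432}\right).$$

**Proof.** Start with $w=w_0$, and update $w$ by Lemma 3.3 at each rescaling. Let $s_i$ be the inner product of the $i$th draw with the current $\bar w$. (After termination, freeze $w$ and keep drawing.) Put $Y_i=ns_i^2$ if $s_i\ge1/\sqrt n$, and $Y_i=0$ otherwise. Given the past, $s_i$ is distributed as a coordinate $s$ of a uniform unit vector. So the $Y_i$ are independent copies of one variable $Y$.

By Lemma 3.2, a pass that restarts has $Y_i=0$, and a pass that rescales has $n(v\cdot\bar w)^2\ge Y_i$. A restart leaves $w$ unchanged, so by Lemma 3.3 each of these passes increases $n\ln\|w\|$ by at most $\frac38(\frac14-Y_i)$. Since $\|w\|\ge1$, pass $t+1$ can begin only if

$$\sum_{i=1}^t\big(\tfrac14-Y_i\big)\ge-\tfrac83\,n\ln(1/\rho_0). \tag{3}$$

We use the standard facts that $s$ has density proportional to $(1-s^2)^{(n-3)/2}$, with $\mathbf E[s^2]=1/n$ and $\mathbf E[s^4]=3/(n(n+2))$. By symmetry, $\mathbf E[Y^2]\le\frac32$. For $n\ge3$ the density is nonincreasing in $|s|$. So the mean of $ns^2$ conditioned on $ns^2<1$ is at most its value for a flat density, which is $\int_0^1y^2\,dy=\frac13$. By symmetry again,

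$$\mathbf E[Y]\ge\tfrac12\big(1-\tfrac13\big)=\tfrac13.$$

(For $n=2$, directly, $\mathbf E[Y]=\frac1{2\pi}\int_{-\pi/4}^{\pi/4}2\cos^2\theta\,d\theta=\frac14+\frac1{2\pi}>\frac13$.)

Take $\lambda=1/18$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbf E\big[e^{\lambda(1/4-Y)}\big]\le\exp\Big(\frac\lambda4-\frac\lambda3+\frac{3\lambda^2}4\Big)=e^{-1/432}.$$

By Markov's inequality, (3) has probability at most $\exp\big(\frac83\lambda n\ln(1/\rho_0)-t/432\big)$, which is the stated bound. $\square$

The main theorem of [10] follows.

**Theorem 3.5 (Dunagan–Vempala [10])** *Let $0<\delta\le1$. Except with probability at most $\min\{\delta,e^{-n}\}$, Algorithm 1 returns a nonzero solution of $A_0x\ge0$ within time*

$$O\big(mn^4\log n\log(1/\rho_0)+mn^3\log n\log(1/\delta)\big).$$

**Proof.** Apply Theorem 3.4 with

$$t=\big\lceil64\,n\ln(1/\rho_0)+432\max\{n,\ln(1/\delta)\}\big\rceil=O\big(n\log(1/\rho_0)+\log(1/\delta)\big).$$

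The first perceptron phase, and each pass after it, makes $O(n^2\log n)$ updates costing $O(mn)$ each. A pass also makes at most one rescaling, costing $O(mn+n^2)$. The total is $O(t\,mn^3\log n)$. The returned vector is nonzero by Lemma 3.1 and the restart rule. $\square$

### 3.3 Proofs for Algorithm 2

Nothing from Section 3.2 is used here. Put $\alpha=1/(8n)$. The matrix $S$ is a symmetric contraction with $S^{-1}=I+\alpha\bar a\bar a^T$.

**Lemma 3.6** *If $A_0p\ge0$, then a complete round at most doubles the length of $z=B^{-1}p$.*

**Proof.** An update replaces $z$ by $z'=S^{-1}z$ and $x$ by $x'=S(x+\bar a)$. We have $\bar a\cdot z\ge0$ because $Az=A_0p$, and $\bar a\cdot x\le0$ by the choice of $a$. Therefore

$$\begin{aligned}
\|z'\|&\le\|z\|+\alpha\,\bar a\cdot z,\\
x'\cdot z'&=x\cdot z+\bar a\cdot z,\\
\|x'\|^2&\le\|x+\bar a\|^2\le\|x\|^2+1.
\end{aligned}$$

By the first two lines, $\|z\|-\alpha\,x\cdot z$ never increases during the round. At the start it equals $\|z\|$, since $x=0$. At the end it is at least $\|z\|/2$, since the third line gives $\|x\|\le4n$. $\square$

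**Theorem 3.7** *Algorithm 2 returns a solution of $A_0x>0$ after at most $16n^2\log_2(4/\rho_0)$ updates. Its running time is $O((m+n)n^3\log(1/\rho_0))$, which is within (1) for every $\delta$.*

**Proof.** After $k$ complete rounds,

$$\det B^{-1}=(1+\alpha)^{16n^2k}\ge4^{nk},$$

because $(1+\alpha)^{8n}\ge2$. A determinant is at most the product of the column lengths, so $\|B^{-1}e\|\ge4^k$ for some coordinate vector $e$.

The points $w_0+e$ and $w_0-e$ are feasible for $A_0$ and have length at most $2/\rho_0$. Since $e$ is half their difference, Lemma 3.6 gives

$$4^k\le\|B^{-1}e\|\le2^k\cdot\frac2{\rho_0}.$$

So at most $\log_2(2/\rho_0)$ rounds are completed, and the algorithm stops in the next one. Each update costs $O(mn+n^2)$, and $m+n\le2mn$. $\square$

## 4 The Standard Form and Polynomiality

A strictly feasible system $Cy\le b$, $y\ge0$ is handled by solving

$$y_0b-Cy>0,\qquad y>0,\qquad y_0>0$$

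and returning $y/y_0$. Algorithm 2 always produces a strict solution, so the division is legitimate. Optimization problems, and systems without interior points, reduce to this case by the usual binary search, perturbation and rounding; see [18] and [10, Section 4].

For rational input, $\log(1/\rho_0)$ is polynomial in the input length. Indeed, if $\rho_0>0$ then $A_0y\ge\mathbf 1$ is solvable. A solvable rational system of linear inequalities has a solution of polynomial bit-length [18, Theorem 10.1]. Multiplying that solution by the largest row length gives a witness, and $1/\rho_0$ is at most the length of any witness.

Like the main theorem of [10], our bounds count operations on real numbers. We have not analyzed rounding errors, and we make no claim about the noise tolerance of Algorithm 2.

## References

[1] S. Agmon, The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6, 382–392, 1954.

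[2] A. Belloni, R. M. Freund and S. Vempala, An efficient rescaled perceptron algorithm for conic systems, *Mathematics of Operations Research*, 34, 621–641, 2009.

[3] U. Betke, Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem, *Discrete and Computational Geometry*, 32, 317–338, 2004.

[4] H. D. Block, The perceptron: a model for brain functioning. I, *Reviews of Modern Physics*, 34, 123–135, 1962.

[5] A. Blum, A. Frieze, R. Kannan and S. Vempala, A polynomial-time algorithm for learning noisy linear threshold functions, *Algorithmica*, 22, 35–52, 1998.

[6] C. Brotto, C. Gentile and F. Vitale, On higher-order perceptron algorithms, *Advances in Neural Information Processing Systems 20*, 2007.

[7] N. Cesa-Bianchi, A. Conconi and C. Gentile, A second-order perceptron algorithm, *SIAM Journal on Computing*, 34, 640–668, 2005.

[8] S. Chubanov, A polynomial algorithm for linear feasibility problems given by separation oracles, *Optimization Online*, 2017.

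[9] D. Dadush, L. A. Végh and G. Zambelli, Rescaling algorithms for conic feasibility, *Mathematics of Operations Research*, 45, 732–754, 2020. arXiv:1611.06427.

[10] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Mathematical Programming*, 114, 101–114, 2008.

[11] A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu, An improved rescaled perceptron algorithm for differentially private linear programming, arXiv:2612.27201, 2026.

[12] R. Hoberg and T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, *Proceedings of IPCO*, 2017. arXiv:1612.04782.

[13] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4, 373–395, 1984.

[14] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Mathematics Doklady*, 20, 191–194, 1979.

[15] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proceedings of the Symposium on the Mathematical Theory of Automata*, 615–622, 1962.

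[16] J. Peña and N. Soheili, A deterministic rescaled perceptron algorithm, *Mathematical Programming*, 155, 497–510, 2016.

[17] F. Rosenblatt, *Principles of Neurodynamics*, Spartan Books, 1962.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[19] N. Z. Shor, Utilization of the operation of space dilation in the minimization of convex functions, *Kibernetika*, 1, 6–12, 1970.
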